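# On the Limits of Clustering with Discounts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the bi-criteria guarantees for median clustering with discounts [Deng, 2021] can be improved. First, let the facility constraint be an arbitrary down-closed family, accessed only through an oracle that minimizes non-increasing M♮-convex functions. This is the black-box counterpart of weighted matroid intersection. We show that the best discount factor in this model is exactly 9. For all constants $\alpha<9$ and $\beta$, a bi-criteria $(\alpha,\beta)$-approximation needs exponentially many queries, even on tree metrics, while $(9,9+\epsilon)$ takes polynomially many. Second, for universal matroid median, we show that a regret factor of $3+\epsilon_0$ is NP-hard to achieve for some absolute constant $\epsilon_0>0$, whatever the other factor is. The previous lower bound was 2.

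## 1 Introduction

An instance of median clustering with discounts consists of clients $\mathcal C$, facilities $\mathcal F$, a metric $c$ in which points may be co-located, discounts $r_j\ge0$, and a down-closed family $\mathscr I\subseteq2^{\mathcal F}$ of feasible sets. Write $c_{jS}=\min_{i\in S}c_{ij}$, with $c_{j\emptyset}=\infty$, and
$$\mathrm{cost}_\alpha(S)=\sum_{j\in\mathcal C}(c_{jS}-\alpha r_j)^+ .$$
A *bi-criteria $(\alpha,\beta)$-approximation* outputs $S\in\mathscr I$ with $\mathrm{cost}_\alpha(S)\le\beta\min_{S'\in\mathscr I}\mathrm{cost}_1(S')$. We call $\alpha$ the *discount factor*.

For a cardinality constraint, Ganesh *et al.* [11] obtain the factors $(9,6)$. Deng [8] lowers the discount factor to $6.851$ by iterative rounding with two laminar families. Under a matroid constraint that algorithm can use only one family, and its best discount factor is $5+2\sqrt6\approx9.899$. Under a knapsack constraint it exceeds 31. The known lower bounds, $\alpha\ge3$ and $\beta\ge1+2/e$, are inherited from $k$-supplier and $k$-median (see [8]).

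Many algorithms for constrained clustering replace the objective by a simpler one that can be optimized exactly over $\mathscr I$. For supplier problems this loses nothing. One routine, which optimizes over $\mathscr I$ against a family of disjoint sets, gives the optimal factor 3 for every $\mathscr I$, either with outliers [4] or with non-uniform radii [2]. We ask whether discounts can be handled in the same way, and we allow a much stronger routine.

A function $h:2^{\mathcal F}\to\mathbb R$ is *M♮-convex* if, for all $X,Y$ and $i\in X\setminus Y$, the sum $h(X)+h(Y)$ is at least $h(X-i)+h(Y+i)$, or at least $h(X-i+i')+h(Y+i-i')$ for some $i'\in Y\setminus X$. We call a non-increasing M♮-convex function a *surrogate*. A *black-box algorithm* knows the metric and the discounts, and must work for every down-closed $\mathscr I$. Its only access to $\mathscr I$ is to submit a surrogate and receive some minimizer of it over $\mathscr I$.

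Such queries cover membership tests, linear optimization, penalties for missing the sets of a laminar family, and minimum-cost assignments to open facilities. When $\mathscr I$ is a matroid, valuated matroid intersection answers them in polynomial time [15].

**Our contributions.** We show that the optimal discount factor of black-box algorithms is 9. For constants $\alpha<9$ and $\beta$, an $(\alpha,\beta)$-approximation needs $2^{\Omega(n)}$ queries on $n$-point tree metrics (Theorem 6). This bound is unconditional and allows randomization. On the other hand, polynomially many queries give a $(9,9+\epsilon)$-approximation (Theorem 9). In particular, the improvement below 9 in [8] has no black-box extension to general constraints.

The hard instance is a tree of balls in which a child ball matters much less than its parent. Since one facility can serve both, the exchange property forces a surrogate to let the child's facilities serve the parent. Repeating this moves the facilities that serve the root arbitrarily far away, provided that no ball can be served from another branch. We can arrange this whenever $(\alpha-1)/2<4$.

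The same threshold holds for priority supplier with outliers (Theorem 10). Bajpai *et al.* [2] obtain the factor 9 for that problem under matroid constraints. We show that it is optimal for black-box algorithms.

Our second lower bound concerns the application to universal matroid median, for which [8] gives the factors $(79.2,165.9)$. We prove that, unless $\mathrm P=\mathrm{NP}$, the regret factor cannot be $3+\epsilon_0$, whatever the first factor is (Theorem 11). The best previous lower bound we know of is 2 [11]. The constant $\epsilon_0>0$ is very small, but it rules out the factor 3 that is tight for supplier problems.

The black-box bound concerns algorithms that work for all constraints. It does not exclude a discount factor below 9 for matroids or knapsacks by methods specific to them, and we do not determine the threshold in those cases. We also do not claim that the cost factor $9+\epsilon$ is optimal.

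**Related work.** Chakrabarty and Negahbani [4] introduce center problems with general down-closed constraints. For priority supplier with outliers, Chekuri and Song [5] obtain $1+3\sqrt3$ under a cardinality constraint and 17 under a knapsack constraint. Bajpai and Chekuri [3] study matroid median with hard radius bounds. Our upper bound is a direct adaptation of the contact graph of [2] and the round-or-cut method of [4].

Dobzinski *et al.* [9] show that submodular functions cannot be approximated within a constant by gross substitutes valuations, which are the negatives of M♮-convex functions. Their setting has no metric relaxation. Hiding one feasible set from an oracle is a classical technique [13]. Our constant 4 arises much as it does in online bidding [6].

### 1.1 Organization

Section 2 proves the black-box lower bound, and Section 3 gives the matching algorithm. Section 4 treats outliers and universal clustering.

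## 2 The Black-Box Lower Bound

Fix constants $\alpha<9$ and $\beta$. W.l.o.g., $\alpha\ge3$ and $\beta\ge1$. Let $\lambda=(\alpha-1)/2<4$. We say that a client $j$ is *far* from $S$ if $c_{jS}\ge\alpha r_j+2$.

### 2.1 Exchange Properties

The lower bound uses two known properties of M♮-convex functions.

**Lemma 1** ([15, 16]). *Let $h$ be M♮-convex and $X,Y\subseteq\mathcal F$.*

*(1.1) $h(X)+h(Y)\le h(X\cup Y)+h(X\cap Y)$.*

*(1.2) If $|X|>|Y|$, some $i\in X\setminus Y$ satisfies $h(X-i)+h(Y+i)\le h(X)+h(Y)$.*

**Lemma 2.** *Let $h\ge0$ be M♮-convex, $X,P\subseteq\mathcal F$ and $m\ge0$ an integer. There is $Z$ with $X\cap P\subseteq Z\subseteq X$ such that*
$$|Z|-|P|\le2^{-m}(|X|-|P|)^+\qquad\text{and}\qquad h(Z)\le h(X)+m\,h(P).$$

*Proof.* Start from the pair $(X,P)$. While the first set is larger, move an element from it to the second set using (1.2). The sum of the two values never increases, and no element of $P$ is moved. The resulting first set $X'$ satisfies $|X'|-|P|\le\frac12(|X|-|P|)^+$. Since $h\ge0$, it also satisfies $h(X')\le h(X)+h(P)$. Perform this step $m$ times, each time with the original $P$. ∎

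### 2.2 The Gadget

Choose a positive integer $H$ with $\lambda(1+1/H)^2\le4$. Let $K_t=(H+6)5^{H-t}$ for $0\le t\le H$, and let $L=6K_0$.

We build a rooted tree. Each node $v$ has a *generation* $t_v$, a *start* $s_v$ and a *level* $\ell_v>s_v$, all integers. They determine
$$n_v=\ell_v-s_v,\qquad r_v=\lceil t_vn_v/H\rceil+K_{t_v},\qquad b_v=s_v+r_v .$$
The root has generation 0, start 0 and level $L$. For each integer $\ell$ with $b_v<\ell<\ell_v$, node $v$ has one child of generation $t_v+1$, start $b_v$ and level $\ell$.

A node of generation $H$ has $b_v>\ell_v$ and hence no children, so the tree is finite. Levels are at least 2 and strictly decrease from parent to child. Note that $b_v$ is the sum of the radii $r_w$ on the path from the root to $v$.

Each node $v$ is a client location with discount $r_v$. It has a *private* facility $o_v$, attached to $v$ by an edge of length $r_v$. If $v$ has a parent $u$, there is also a *link* facility $p_v$, attached to $v$ by an edge of length $r_v$ and to $u$ by an edge of length $r_u$. Distances are measured along these edges. Thus $c_{v,o_w}$ equals $r_v$ plus twice the sum of the radii of the other nodes on the path from $v$ to $w$.

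**Lemma 3.** *If $v$ is a child of $u$, then $n_v+r_u\ge\lambda r_v+H+2$.*

*Proof.* Let $t=t_u<H$, $\theta=t/H$ and $\theta'=(t+1)/H$. By the AM-GM inequality, $\lambda\theta'(1-\theta)\le\lambda(1+1/H)^2/4\le1$. Moreover, $n_v<n_u-r_u\le(1-\theta)n_u$. Hence
$$\lambda\theta'n_v\le\frac{n_v}{1-\theta}=n_v+\frac{\theta n_v}{1-\theta}\le n_v+\theta n_u .$$
It follows that $\lambda r_v\le n_v+\theta n_u+4+4K_{t+1}$, whereas $r_u\ge\theta n_u+5K_{t+1}$. So $n_v+r_u-\lambda r_v\ge K_{t+1}-4\ge H+2$. ∎

Let $T_v$ be the set of private facilities of $v$ and its descendants. For $1\le\ell<L$, let $Y_\ell$ be the set of nodes of level $\ell$, and define
$$O_\ell=\{o_v:\ell_v>\ell,\ b_v\ge\ell\},\qquad P_\ell=O_\ell\cup\{p_v:v\in Y_\ell\}.$$
Because levels strictly decrease, $O_\ell$ and the sets $T_v$ for $v\in Y_\ell$ are pairwise disjoint. Let $X_1$ be the set of all facilities of the gadget, and let
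$$X_{\ell+1}=O_\ell\cup\Big(X_\ell\cap\bigcup_{v\in Y_\ell}T_v\Big).$$
Since $O_{\ell+1}\subseteq O_\ell$, we have $O_\ell\subseteq X_{\ell+1}\subseteq X_\ell$.

We will show that a surrogate that is small on all the good solutions $P_\ell$ is also small on $X_2,X_3,\dots,X_L$ in turn. The next lemma shows that $X_L$ fails to serve the root.

**Lemma 4.** *The following hold for $1\le\ell<L$.*

*(4.1) Every node $v$ with $\ell_v\ge\ell$ is at distance $r_v$ from $P_\ell$.*

*(4.2) Every $v\in Y_\ell$ is far from $X_\ell\setminus T_v$.*

*(4.3) The root is far from $X_L$.*

*Proof.* For (4.1), if $\ell_v=\ell$, then $p_v\in P_\ell$. If $\ell_v>\ell$ and $b_v\ge\ell$, then $o_v\in P_\ell$. Otherwise $b_v<\ell<\ell_v$, so $v$ has a child of level $\ell$, whose link facility is in $P_\ell$.

For $2\le\ell\le L$, the set $X_\ell$ contains only private facilities, and we claim that
$$o_w\in X_\ell\quad\Longrightarrow\quad b_w\ge\ell-H-1.\tag{1}$$
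Indeed, for each integer $\ell'$ with $b_w<\ell'<\ell$, we have $o_w\in X_{\ell'+1}\setminus O_{\ell'}$. So the path from the root to $w$ contains a non-root node of level $\ell'$. This path has at most $H$ non-root nodes, which proves (1).

For (4.2), note that $\ell=\ell_v\ge2$. Let $u$ be the parent of $v$ and let $o_w\in X_\ell\setminus T_v$. The lowest common ancestor $x$ of $v$ and $w$ is $u$ or an ancestor of $u$. The radii on the path from $x$ to $w$ sum to $b_w-s_x\ge b_w-s_u$. By (1) and Lemma 3,
$$b_w-s_u\ge\ell_v-s_u-H-1=n_v+r_u-H-1\ge\lambda r_v+1 .$$
Therefore $c_{v,o_w}\ge r_v+2(\lambda r_v+1)=\alpha r_v+2$.

For (4.3), the root has radius $K_0$, and its distance to $o_w\in X_L$ is $K_0+2(b_w-K_0)$. By (1), $b_w-K_0\ge5K_0-H-1\ge\lambda K_0+1$. ∎

### 2.3 Analysis

Let $g$ be the number of facilities in the gadget, which is at least its number of nodes, and let $\Delta$ be its diameter. Put $m=\lceil\log_2(4g)\rceil$ and $\kappa=2Lg\Delta$. Starting from $a_1=1$ and $W_0=L$, define
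$$a_{\ell+1}=\frac{a_\ell}{8LmW_{\ell-1}},\qquad W_\ell=\left\lceil\frac{2\beta\kappa}{a_{\ell+1}}\right\rceil\qquad(1\le\ell<L),$$
and let $W_L=W_{L-1}$. The $a_\ell$ decrease and the $W_\ell$ do not decrease. All these numbers depend only on $\alpha$ and $\beta$.

**The instance.** Take $N\ge1/a_L$ copies of the gadget, where $N$ is even. Join their roots to a new point by edges of length $5\Delta+1$. Place $W_\ell$ clients at each node of level $\ell$. The result is a tree metric with $n=\Theta(N)$ clients and facilities. Every client is far from all facilities of the other copies.

Call $S\subseteq\mathcal F$ *bad* if more than $\beta\kappa N$ clients are far from $S$. The family $\mathscr B$ of bad sets is down-closed and contains $\emptyset$.

Draw a set $S^\star$ as follows. Independently, each copy takes *state* $\ell$ with probability $1/W_{\ell-1}$, for $1\le\ell<L$, and then opens $P_\ell$. With the remaining probability it opens all its facilities. The constraint is
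$$\mathscr I=\mathscr B\cup2^{S^\star}.$$
By (4.1), a copy in state $\ell$ contributes at most $g\Delta W_{\ell-1}$ to $\mathrm{cost}_1(S^\star)$. So each copy contributes at most $\kappa/2$ in expectation, and Hoeffding's inequality gives
$$\Pr[\mathrm{cost}_1(S^\star)>\kappa N]\le2^{-\Omega(N)}.\tag{2}$$

The main step is to show that a fixed query almost never prefers $S^\star$ to all bad sets.

**Lemma 5.** *Let $h$ be a surrogate and $\mu=\min_{S\in\mathscr B}h(S)$. Then $\Pr[h(S^\star)<\mu]\le\exp(-a_LN)$.*

*Proof.* Subtract a constant so that $h(\mathcal F)=0$, and hence $h\ge0$. Suppose that the lemma fails. Then $\mu>0$.

For a set $X$ of gadget facilities and a set $A$ of copies, let $X[A]$ consist of $X$ in each copy of $A$ and of all facilities in the other copies. We construct sets of copies $A_1,\dots,A_L$ with
$$|A_\ell|\ge a_\ell N\qquad\text{and}\qquad h(X_\ell[A_\ell])\le(\ell-1)\mu/L.\tag{3}$$
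This suffices. By (4.3), at least $W_La_LN\ge2\beta\kappa N$ clients are far from $X_L[A_L]$. So this set is bad and has value less than $\mu$, a contradiction.

Let $A_1$ contain all copies, so that $X_1[A_1]=\mathcal F$. Suppose that $A_\ell$ satisfies (3) for some $\ell<L$.

*Finding copies on which $P_\ell$ is cheap.* The expected number of copies of $A_\ell$ in state $\ell$ is at least $a_\ell N/W_{\ell-1}=8Lm\,a_{\ell+1}N$. By the Chernoff bound, the number is below half of this with probability at most $\exp(-Lm\,a_{\ell+1}N)\le\exp(-a_LN)$. So there is an outcome with $h(S^\star)<\mu$ in which the set $A^\star\subseteq A_\ell$ of these copies has size at least $4Lm\,a_{\ell+1}N$. In this outcome $S^\star\subseteq P_\ell[A^\star]$, so $h(P_\ell[A^\star])<\mu$.

For disjoint $A'$ and $A''$, the sets $P_\ell[A']$ and $P_\ell[A'']$ have union $\mathcal F$ and intersection $P_\ell[A'\cup A'']$. By (1.1), the map $A'\mapsto h(P_\ell[A'])$ is therefore superadditive. Split $A^\star$ into $Lm$ parts, each of size at least $\lfloor4a_{\ell+1}N\rfloor$. Some part $A$ satisfies
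$$|A|\ge2a_{\ell+1}N\qquad\text{and}\qquad h(P_\ell[A])\le\frac{\mu}{Lm}.$$

*Closing facilities.* Since $A\subseteq A_\ell$, we have $h(X_\ell[A])\le h(X_\ell[A_\ell])$. Apply Lemma 2 to $X_\ell[A]$ and $P_\ell[A]$. We obtain $Z$ with $O_\ell[A]\subseteq Z\subseteq X_\ell[A]$ and
$$|Z|-|P_\ell[A]|\le2^{-m}g|A|\le|A|/4,\qquad h(Z)\le\ell\mu/L<\mu .$$
In particular, $Z$ is not bad.

*Counting.* Consider the $|A||Y_\ell|$ disjoint sets $T_v$, where $v$ ranges over the level-$\ell$ nodes in the copies of $A$. If $Z$ misses $T_v$, then by (4.2) the $W_\ell$ clients at $v$ are far from $Z$. Since $Z$ is not bad, it misses at most
$$\beta\kappa N/W_\ell\le a_{\ell+1}N/2\le|A|/4$$
of these sets. On the other hand, $Z\setminus O_\ell[A]$ has at most $|A||Y_\ell|+|A|/4$ elements. So at most $|A|/2$ of its elements lie outside all the sets $T_v$.

Let $A_{\ell+1}$ consist of the copies of $A$ that contain no such element. Then $|A_{\ell+1}|\ge|A|/2\ge a_{\ell+1}N$. Also $Z\subseteq X_{\ell+1}[A_{\ell+1}]$, so $h(X_{\ell+1}[A_{\ell+1}])\le h(Z)\le\ell\mu/L$. This proves (3) for $\ell+1$. ∎

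**Theorem 6.** *Let $\alpha<9$ and $\beta$ be constants. Every black-box algorithm that outputs a bi-criteria $(\alpha,\beta)$-approximation with probability at least $1/2$ makes $2^{\Omega(n)}$ queries in the worst case, even on tree metrics.*

*Proof.* Let the oracle break ties by a fixed order in which bad sets come first. Consider an algorithm that makes at most $Q$ queries, and fix its random bits. When run with the constraint $\mathscr B$, it submits surrogates $h_1,h_2,\dots$ and outputs a set $\bar S$. None of these depends on $S^\star$. By Lemma 5, its run with the constraint $\mathscr I$ is identical, except with probability $Q\exp(-a_LN)$.

If $\bar S$ is not bad, the surrogate $h(S)=|\bar S\setminus S|$ is at least 1 on $\mathscr B$. Lemma 5 then gives $\Pr[\bar S\subseteq S^\star]\le\exp(-a_LN)$. Averaging over the random bits,
$$\Pr[\text{the output belongs to }\mathscr I\setminus\mathscr B]\le(Q+1)\exp(-a_LN).\tag{4}$$
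Every bad set has $\mathrm{cost}_\alpha>\beta\kappa N$. By (2) and (4), the algorithm succeeds with probability at most $(Q+1)\exp(-a_LN)+2^{-\Omega(N)}$, and the theorem follows. ∎

## 3 A Matching Algorithm

### 3.1 The Surrogate

We discard the facilities that are infeasible on their own, and assume that some facility remains. If the oracle returns $\emptyset$, we replace it by a singleton, which is also a minimizer.

We first solve a problem with penalties. Its input is a collection of $q$ *balls*. Ball $b$ has a center $j_b$, a radius $\rho_b\ge0$, a penalty $\pi_b>0$ and the facility set $F_b=\{i:c_{ij_b}\le\rho_b\}$. Let $\mathrm{pen}_a(S)$ be the total penalty of the balls with $c_{j_bS}>a\rho_b$. Two balls *meet* if they share a facility. A ball has *class* $k\in\mathbb Z$ if $\rho_b\in(2^{k-1},2^k]$, and class $-\infty$ if $\rho_b=0$.

Given $z\in\mathbb R^q$, we select representatives as in [2]. Scan each class in non-decreasing order of $z$. If a ball meets an earlier representative of its class, assign it to that representative. Otherwise it becomes a representative and is assigned to itself. Let $\Pi_u$ be the total penalty assigned to $u$, with $\Pi_u=0$ if $u$ is not a representative. Penalties move only to balls with no larger $z$-value, so
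$$\langle\Pi-\pi,z\rangle\le0.\tag{5}$$

Give each representative one *token*. For $S\subseteq\mathcal F$, we match every representative $u$ to one of the following, using each facility and each token at most once:

- a facility of $S\cap F_u$, at cost 0;
- the token of a representative of lower class that meets $u$, at cost 0;
- its own token, at cost $\Pi_u$.

Let $h_z(S)$ be the minimum cost of such a matching. Up to an additive constant, $-h_z$ is an assignment valuation with the tokens as a fixed endowment. Such valuations are gross substitutes [12], so $h_z$ is M♮-convex [15]. It is also non-increasing, and thus a surrogate.

**Lemma 7.** *For every $S$, $\ \mathrm{pen}_9(S)\le h_z(S)\le\sum_{u:S\cap F_u=\emptyset}\Pi_u$.*

*Proof.* For the second inequality, match each representative that $S$ misses to its own token. Let every other representative $u$ choose a facility of $S\cap F_u$. Representatives that choose the same facility meet, so their classes are distinct. Match the lowest one to the facility, and each further one to the token of the preceding one.

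For the first inequality, take an optimal matching. Let $b$ be assigned to a representative $u_0$ that is not matched to its own token. If $u_0$ uses the token of $u_1$, then $u_1$ cannot use that token itself. Continuing in this way gives representatives $u_0,\dots,u_s$ of strictly decreasing classes, where consecutive ones meet and $u_s$ is matched to a facility of $S$. Hence
$$c_{j_bS}\le\rho_b+2\sum_{i=0}^s\rho_{u_i}.$$
If $b$ has finite class $k$, the sum is at most $2^{k+1}<4\rho_b$. Otherwise it is 0. In both cases $c_{j_bS}\le9\rho_b$. So every ball counted by $\mathrm{pen}_9(S)$ is paid for in the matching. ∎

### 3.2 Choosing the Order

We find a good vector $z$ with perceptron updates, which take the place of the ellipsoid method in [4].

**Lemma 8.** *For $\epsilon\in(0,1]$, a black-box algorithm finds a non-empty $S\in\mathscr I$ with $\mathrm{pen}_9(S)\le(1+\epsilon)\min_{S'\in\mathscr I}\mathrm{pen}_1(S')$, in time polynomial in the input size and $1/\epsilon$.*

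*Proof.* Let $\mathsf{OPT}$ be the minimum, and let $z^\star\in\{0,1\}^q$ indicate the balls missed by an optimal set. By Lemma 7, the answer $S$ to the query $h_z$ satisfies $\mathrm{pen}_9(S)\le\langle\Pi,z^\star\rangle$. If $\mathsf{OPT}=0$, a single query therefore suffices.

Otherwise, guess the largest penalty $G$ of a missed ball, so that $G\le\mathsf{OPT}\le qG$. Cap all penalties at $3qG$. We still have $\langle\pi,z^\star\rangle=\mathsf{OPT}$. Starting from $z=0$, perform $R=\lceil36q^5/\epsilon^2\rceil$ rounds. Each round queries $h_z$ and then sets $z\leftarrow z+\Pi-\pi$.

Each update has Euclidean norm at most $6q^2G$. By (5), the final vector satisfies $\|z\|^2\le R(6q^2G)^2$. Hence
$$\frac1R\sum_{\text{rounds}}\big(\langle\Pi,z^\star\rangle-\mathsf{OPT}\big)=\frac{\langle z,z^\star\rangle}{R}\le\frac{6q^{5/2}G}{\sqrt R}\le\epsilon\,\mathsf{OPT}.$$
So some answer has $\mathrm{pen}_9(S)\le(1+\epsilon)\mathsf{OPT}<3qG$ under the capped penalties. No capped ball contributes to this sum, so the bound also holds under the original penalties. We output the best answer over all guesses and rounds. ∎

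**Theorem 9.** *For every $\epsilon>0$, there is a deterministic polynomial-time black-box bi-criteria $(9,9+\epsilon)$-approximation for median clustering with discounts.*

*Proof.* For a client $j$, let $d_0=r_j$, and let $d_1<\dots<d_p$ be the distinct values $c_{ij}$ that exceed $r_j$. For $0\le s<p$, create a ball with center $j$, radius $d_s$ and penalty $d_{s+1}-d_s$. Then $\mathrm{pen}_1(S)=\mathrm{cost}_1(S)$ for every non-empty $S$.

Let $s$ be the least index with $c_{jS}\le9d_s$. The balls of $j$ contribute $d_s-d_0$ to $\mathrm{pen}_9(S)$, and $(c_{jS}-9r_j)^+\le9(d_s-d_0)$. Thus $\mathrm{cost}_9(S)\le9\,\mathrm{pen}_9(S)$, and Lemma 8 completes the proof. ∎

*Remark.* Over a matroid, minimizing $h_z$ is a weighted matroid intersection problem on the edges of the matching instance. So Theorem 9 gives a polynomial-time algorithm for matroid median with discounts with discount factor 9, compared with $9.899$ in [8].

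## 4 Application

### 4.1 Outliers and Universal Median in the Black-Box Model

In *priority supplier with outliers*, each client has a radius $r_j>0$. We choose $S\in\mathscr I$ and discard at most a given number of clients. The goal is to minimize the largest ratio $c_{jS}/r_j$ among the remaining clients.

In *universal median*, any subset $C\subseteq\mathcal C$ may be realized. Let $\mathrm{Sol}(C,S)=\sum_{j\in C}c_{jS}$ and $\mathrm{Opt}(C)=\min_{S\in\mathscr I}\mathrm{Sol}(C,S)$. The *regret* of $S$ is
$$\max_{C\subseteq\mathcal C}\big(\mathrm{Sol}(C,S)-\mathrm{Opt}(C)\big)=\max_{S'\in\mathscr I}\sum_{j\in\mathcal C}(c_{jS}-c_{jS'})^+,\tag{6}$$
and $\mathrm{Mr}$ is the minimum regret of a feasible set. An $(\alpha,\beta)$-approximation outputs $S\in\mathscr I$ with $\mathrm{Sol}(C,S)\le\alpha\,\mathrm{Opt}(C)+\beta\,\mathrm{Mr}$ for every $C$. We call $\beta$ the *regret factor*.

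**Theorem 10.** *Let $\alpha<9$ and $\beta\ge1$ be constants. A black-box algorithm needs $2^{\Omega(n)}$ queries for each of the following tasks:*

*(10.1) an $\alpha$-approximation for priority supplier with outliers, even if it may discard $\beta$ times the given number of clients;*

*(10.2) an $(\alpha,\beta)$-approximation for universal median.*

*Priority supplier with outliers has a polynomial-time black-box 9-approximation that discards no extra clients.*

*Proof.* Use the instance of Section 2.3. By (2) and (4), it suffices to show that no bad set is an acceptable output when $\mathrm{cost}_1(S^\star)\le\kappa N$.

For (10.1), allow $\kappa N$ outliers. Distances are integers, so $S^\star$ attains ratio at most 1. A bad set leaves more than $\beta\kappa N$ clients with ratio above $\alpha$.

For (10.2), every facility is at distance at least $r_j$ from client $j$, so (6) gives $\mathrm{Mr}\le\kappa N$. Let $S$ be bad. Choose $N/2$ copies that contain at least half of the clients far from $S$, and let $C$ be the far clients in these copies. The set of all facilities in these copies is bad, because the roots of the other $N/2\ge a_LN$ copies are far from it. It is therefore feasible, and $\mathrm{Opt}(C)=\sum_{j\in C}r_j$. Hence
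$$\mathrm{Sol}(C,S)\ge\alpha\,\mathrm{Opt}(C)+2|C|>\alpha\,\mathrm{Opt}(C)+\beta\,\mathrm{Mr}.$$

For the algorithm, guess the optimal ratio among the values $c_{ij}/r_j$ and scale the radii by it. Apply Lemma 8 with one ball of penalty 1 per client and $\epsilon<1/|\mathcal C|$. ∎

### 4.2 Universal Matroid Median

We now leave the black-box model. The following theorem concerns explicitly given matroids.

**Theorem 11.** *There is an absolute constant $\epsilon_0>0$ such that, unless $\mathrm P=\mathrm{NP}$, universal matroid median has no polynomial-time $(\alpha,3+\epsilon_0)$-approximation for any $\alpha$. This holds even for partition matroids.*

The reduction encodes set cover in the choice of which clients lose a co-located facility. On its own this fails, because the set $S'$ in (6) can reopen those facilities and make every solution's regret large. So we let these facilities compete for capacity with the facilities of supplier instances. Each unit of this capacity then adds at most 1 to the optimal regret, but adds 3 to the loss of the algorithm.

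#### 4.2.1 Bounded Set Cover

The next lemma is the reduction of Lund and Yannakakis [14] with constant parameters. We include the proof to verify the two bounds we need.

**Lemma 12.** *There is a constant $d$ for which the following is NP-hard. Given an integer $k$ and a set system whose set sizes and element frequencies are at most $d$, distinguish whether it has a cover of size at most $k$ or has no cover of size less than $4k$.*

*Proof.* A label cover instance is a bipartite graph with an alphabet $\Sigma$ and a map $\phi_{uv}:\Sigma\to\Sigma$ on each edge. A labeling satisfies $uv$ if $\phi_{uv}$ sends the label of $u$ to the label of $v$. For bi-regular graphs of constant degrees and a constant alphabet, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $1/512$ fraction of the edges [1, 17, 10]. Replacing each vertex by as many copies as its degree makes the graph regular and preserves both cases. Let $k$ be the number of vertices.

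The elements are the pairs $(uv,x)$ with $x\in\{0,1\}^\Sigma$, and there is a set for each vertex and label. The element $(uv,x)$ lies in the set $(u,\sigma)$ if $x_{\phi_{uv}(\sigma)}=1$, and in the set $(v,\sigma)$ if $x_\sigma=0$. Set sizes and frequencies are bounded by a constant. A satisfying labeling gives a cover of size $k$.

Conversely, a cover of size less than $4k$ gives each vertex a list of labels. The two lists of any edge $uv$ contain a satisfying pair. Otherwise $(uv,x)$ is uncovered, where $x$ is zero exactly on the image of the list of $u$. Fewer than $k/4$ lists have more than 16 labels, so at least half of the edges have two lists of size at most 16. Choosing labels uniformly from the lists satisfies at least a $1/512$ fraction of the edges in expectation. ∎

#### 4.2.2 Reduction and Analysis

*Proof of Theorem 11.* Take an instance of Lemma 12 with universe $U$. Let $f_x\ge1$ be the frequency of $x\in U$, and let $M=\sum_x(f_x-1)$. The matroid has a class $Q_x$ of capacity $f_x-1$ for each element $x$, and a class $Q_T$ of capacity 1 for each set $T$. The metric has three kinds of components. Points of different components are at distance $D=3M+4k$.

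- *Sites.* For each pair $x\in T$ there is a client $j_{xT}$ with two co-located facilities, one in $Q_x$ and one in $Q_T$. A backup facility at distance 1 forms its own class of capacity 1.
- *Anchors.* For each set $T$ there is a client with one co-located facility, which belongs to $Q_T$.
- *Tests.* For each element $x$ there are $2f_x$ tests. A test has a client for every element and a *set facility* for every set. A client and a set facility are at distance 1 if the set contains the element, and at distance 3 otherwise. Two clients, or two set facilities, are at distance 2. The set facilities of a test form a class of capacity $k$. Each client of the test also has a co-located facility, which belongs to $Q_x$.

Suppose that a cover of size at most $k$ exists. We first show that $\mathrm{Mr}\le M+k$. For each $x$, pick a set $T(x)\ni x$ of the cover. Open all backups, all anchor facilities, and the cover in every test. At each site $j_{xT}$ with $T\ne T(x)$, open the facility in $Q_x$. This solution is feasible, and every client is at distance 0 or 1 from it.

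In (6), a client can therefore contribute only if $S'$ opens a facility co-located with it, and then it contributes at most 1. Each facility is co-located with at most one client. So the classes $Q_x$ contribute at most $M$ in total. A class $Q_T$ contributes at most 1, and only if $T$ is in the cover. This proves the bound on $\mathrm{Mr}$.

Since $|U|\le dk$, we have $M\le d^2k$. Let $\epsilon_0=1/(d^2+2)$, so that $(3+\epsilon_0)(M+k)<D$. The output $S$ of an $(\alpha,3+\epsilon_0)$-approximation then satisfies
$$\mathrm{Sol}(C,S)<D\qquad\text{whenever }\mathrm{Opt}(C)=0.\tag{7}$$

Applying (7) to single anchor clients shows that $S$ opens every anchor facility. So it opens no site facility of any class $Q_T$. Let $\mathcal T$ consist of the sets $T$ for which some client $j_{xT}$ is at distance at least 1 from $S$. Each element $x$ has $f_x$ sites, while $Q_x$ has capacity $f_x-1$. Hence $\mathcal T$ is a cover.

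We claim that $|\mathcal T|<4k$, or that the open set facilities of some test form a cover. Suppose that neither holds. For each $x$, at least $f_x-1$ of its tests contain no open facility of $Q_x$, and each such test has a client at distance at least 3 from $S$. Put $f_x-1$ of these clients into $C$. For each $T\in\mathcal T$, add one client $j_{xT}$ at distance at least 1 from $S$.

Opening the corresponding co-located facilities of the classes $Q_x$ and $Q_T$ is feasible, so $\mathrm{Opt}(C)=0$. But $\mathrm{Sol}(C,S)\ge3M+4k=D$, contradicting (7).

Thus, whenever a cover of size at most $k$ exists, we can read a cover of size less than $4k$ from $S$ in polynomial time. This distinguishes the two cases of Lemma 12. ∎

*Remark.* Theorem 11 also applies to the variant with fixed clients in [8], since the set of fixed clients may be empty. For comparison, ordinary $k$-median has a $(2+\epsilon)$-approximation [7].
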